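# Causally Fair Metrics Without a Causal Order: Identifiable Counterfactuals Allow Feedback Between Two Features, but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally fair distributionally robust optimization (DRO) compares each individual with their counterfactual twins, and it obtains those twins from an additive noise model. We ask how far this assumption can be relaxed while twins remain identifiable from observational data, given independent noises of unknown law. We first show that a causal order is not necessary. Every density on the plane is generated by exactly one *reciprocal* model, in which two features affect each other with equal strength. We then show that this is the limit. In any sufficiently expressive identifiable class, the features split into ordered blocks of size at most two, and every such block pattern occurs. For discrete data, the model of a two-feature block is a unique tiling of the square by rectangles. We prove that the tiling of a random sample converges to the reciprocal model. Finally, we give finite sample guarantees for the resulting fair metric and twins. Their constants involve no regularity of the densities, which is impossible for the twins of additive noise models.

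## 1 Introduction

**Individual fairness** asks that similar people be treated similarly [3]. **Counterfactual fairness** identifies one important kind of similar person: the same individual with a different sensitive attribute [4]. Ehyaei, Farnadi and Samadi [1] combine the two in a **causally fair dissimilarity function (CFDF)**, which measures the distance between the exogenous noises of two individuals. They use it as the transport cost in Wasserstein DRO.

Their theory assumes an **additive noise model (ANM)**, and they name this as its first limitation. Some assumption is unavoidable, because models with the same observed law can have different twins [2]. The question is therefore which classes of **structural causal models (SCMs)** can fit arbitrary data and still determine the twins.

Two answers are known. Monotone triangular models work for every noise law, but require a causal order [5–7]. Optimal transport models require no order [9], but their twins depend on a noise law that must be fixed in advance [10]. Neither is satisfactory for features such as health and income, which affect each other and whose noise laws are unknown. We find a third answer and determine how far it extends. Earlier work is compared with our results in §4.1.

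### 1.1 Our Contributions

- We construct a cyclic, order-free model for every bivariate density, and prove that it is unique and stable (Thm. 1).
- We prove that identifiable, expressive classes have feedback only within pairs of features, and that every pattern of pairs is possible (Thm. 2).
- We solve the discrete case by a convex program (Prop. 1) and show that reciprocity emerges from it in large samples (Thm. 3).
- We bound the errors of the learned CFDF, the learned twins and the resulting predictor (Thm. 4).

## 2 Preliminaries & Notations

**Data Model.** An individual is $V=(A,X)$, with features $X\in\mathbb R^n$ and a parentless sensitive attribute $A$ in a finite set $\mathcal A$, $|\mathcal A|\ge2$. We write the SCM in reduced form,
$$X=F_A(U),$$
where $A,U_1,\dots,U_n$ are independent. A **mechanism** is a Borel map $F:D_F\to\mathbb R^n$ on a Borel set $D_F\subseteq\mathbb R^n$. It need not be continuous, invertible or acyclic.

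A **noise law** is a product measure on $\mathbb R^n$ that is either finitely supported or absolutely continuous. A **model** in a class $\mathcal F$ consists of mechanisms $F_a\in\mathcal F$ and a noise law $\nu$ concentrated on all their domains. Its observed laws are $P_a=(F_a)_\#\nu$.

**Counterfactuals.** The **twins** of an individual with noise $u$ are the points $F_a(u)$. The **twin law** is the joint law of $(F_a(U))_{a\in\mathcal A}$.

**Definition 1 (Counterfactual Identifiability).** A class $\mathcal F$ is *identifiable* if any two models in $\mathcal F$ with the same observed laws have the same twin law.

**Notations.** $\mathrm{Unif}$ is the uniform law on the unit cube, and $\xi\sim\mathrm{Unif}$. The coordinatewise quantile map of $\nu$ is $q_\nu$, so that $q_\nu(\xi)\sim\nu$. The Hellinger distance is $H(\rho,\tilde\rho)=\|\sqrt\rho-\sqrt{\tilde\rho}\|_{L^2}$.

## 3 Reciprocal Structural Causal Models

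The following example shows what is at stake.

**Example 1.** Suppose two features are standard Gaussian in group $0$. In group $1$ they are centered Gaussian with variances $5$ and covariance $4$. Consider the individual $x=(1,0)$ in group $0$. The order $X_1\to X_2$ gives the twin $(\sqrt5,4/\sqrt5)$, and the opposite order gives $(3/\sqrt5,0)$. Group $1$ is also generated by
$$X_1=\tfrac12X_2+\tfrac32U_1,\qquad X_2=\tfrac12X_1+\tfrac32U_2,$$
which gives the twin $(2,1)$ and puts neither feature first.

The nonlinear version of this last model is
$$X_1=f_1(X_2,U_1),\qquad X_2=f_2(X_1,U_2),\qquad \frac{\partial f_1}{\partial x_2}=\frac{\partial f_2}{\partial x_1}\in(-1,1), \tag{1}$$
with each $f_i$ increasing in its noise. The common slope may vary between individuals and between groups.

To avoid smoothness assumptions, we work with the map $g$ that recovers the noise. For $\{i,j\}=\{1,2\}$, let
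$$\Lambda_i=\{v\in\mathbb R^2:v_i\ge|v_j|\},\qquad g_i^\pm=(\partial_ig_i\pm\partial_jg_i)/\sqrt2 .$$

**Definition 2 (Reciprocal Rank Map).** Let $P$ have density $\rho$ on $\mathbb R^2$. A map $g:\mathbb R^2\to[0,1]^2$ is a *rank map* of $\rho$ if:

- **(R1)** $g_i(x+v)\ge g_i(x)$ for all $x$, all $v\in\Lambda_i$ and $i=1,2$;
- **(R2)** $g_1^+g_2^-=g_1^-g_2^+$ holds $P$-almost everywhere;
- **(R3)** $g_\#P=\mathrm{Unif}$.

Condition (R1) makes $g$ differentiable almost everywhere. Solving $g_i(x)=u_i$ for $x_i$ gives the $i$-th structural equation, whose slope is $(g_i^--g_i^+)/(g_i^-+g_i^+)$. So (R1) bounds the two slopes by one, (R2) makes them equal, and (R3) makes the noises independent.

**Theorem 1 (Reciprocal Representation).** *Every density on $\mathbb R^2$ has a rank map, and this map is injective on a set of full probability. If $g$ and $\tilde g$ are rank maps of $\rho$ and $\tilde\rho$, then*
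$$\int|g-\tilde g|^2\,(\rho+\tilde\rho)\,dx\le36\,H(\rho,\tilde\rho)^2 . \tag{2}$$
*In particular, the rank map is unique almost surely.*

We write $\Phi_P=g^{-1}$ for the corresponding mechanism. If $g_a$ is the rank map of group $a$, the twins and the CFDF are
$$T_{aa'}=\Phi_{P_{a'}}\circ g_a,\qquad d\big((a,x),(a',x')\big)=|g_a(x)-g_{a'}(x')| . \tag{3}$$
This is the form of CFDF used in [1], with the noise measured in quantiles.

## 4 Classification of Identifiable Models

We now consider an arbitrary class in any dimension.

**Assumption 1 (Expressive Class).**

1. If $F\in\mathcal F$, $t>0$ and $c\in\mathbb R^n$, then $tF+c\in\mathcal F$.
2. $\mathcal F$ contains the threshold mechanisms $u\mapsto\mathbf 1\{u_i>t\}\,e_i$.
3. There is an absolutely continuous noise law $\nu_*$ such that every finitely supported law is $F_\#\nu_*$ for some $F\in\mathcal F$.

The first item allows a change of origin and scale. The second allows a binary feature that is driven by its own noise. The third says that the class can fit discrete data, including empirical distributions.

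**Definition 3 (Block Order).** A *block order* is an ordered partition $B_1,\dots,B_m$ of $\{1,\dots,n\}$ into blocks of size one or two, with a *sector* $K_i\subset\mathbb R^B$ for each index $i$ in each block $B$.

- If $B=\{i\}$, then $K_i=(0,\infty)$.
- If $B=\{i,j\}$, then $K_i\ni e_i$ and $K_j\ni e_j$ are convex cones with nonempty interior, and $\pm K_i,\pm K_j$ partition $\mathbb R^B\setminus\{0\}$.

Let $C_i$ be the set of vectors whose first nonzero block is the block of $i$ and lies in $K_i$. A mechanism is *monotone* if increasing $u_i$ alone, within $D_F$, always changes $F(u)$ by an element of $C_i\cup\{0\}$.

Thus a noise never affects earlier blocks, and it affects later blocks only when it moves its own. The *standard sectors* of a pair are $K_1=\Lambda_1\setminus\{0\}$ and $K_2=\operatorname{int}\Lambda_2$.

**Theorem 2 (Feedback Is Possible Exactly in Pairs).**

*(a) If $\mathcal F$ satisfies Assumption 1 and is identifiable, then there is a single block order for which every mechanism in $\mathcal F$ is monotone.*

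*(b) For every ordered partition into blocks of size at most two, there is an identifiable class of monotone mechanisms, with standard sectors, that satisfies Assumption 1 and also fits every density on $\mathbb R^n$. On densities, each pair follows the reciprocal model conditionally on the earlier blocks.*

**Remark 1.** When all blocks are singletons, the class in (b) contains every ANM and every location-scale model with that order. Each pair admits true feedback, as in Example 1. For $n\ge3$ there are at least two blocks, so part (a) shows that some causal ordering cannot be avoided.

For discrete data, the necessary condition in (a) is also sufficient.

**Proposition 1 (Discrete Representation).** *Fix a block order and a finitely supported law $P$. There is a monotone mechanism $\Phi_P$ that pushes $\mathrm{Unif}$ to $P$ and whose level sets are boxes, up to null sets. If $F$ is monotone and $F_\#\nu=P$, then $F\circ q_\nu=\Phi_P$ almost everywhere.*

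For a pair, the atom $x$ of mass $p_x$ receives a rectangle of area $p_x$. The widths of the rectangles solve the convex program
$$\max_{w>0}\sum_xp_x\log w_x\quad\text{subject to}\quad\sum_{x\in\Gamma}w_x\le1\ \text{ for every }K_1\text{-chain }\Gamma. \tag{4}$$
A $K_1$-chain is a sequence of atoms whose successive differences lie in $K_1$.

For densities, monotonicity alone does not determine the model. Every small rotation is monotone for the standard sectors and preserves the standard Gaussian. Reciprocity may therefore look like an arbitrary extra condition. The next theorem shows that sampling selects it, although it appears nowhere in (4).

**Theorem 3 (Reciprocity Emerges from Samples).** *Let $P$ have any density on $\mathbb R^2$, let $P_N$ be the empirical law of $N$ independent samples, and use the standard sectors. Almost surely, $\Phi_{P_N}\to\Phi_P$ in measure on the unit square.*

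**Corollary 1.** *Let $n=2$, and let $\mathcal F$ be identifiable and satisfy Assumption 1. Either all its mechanisms are triangular in one fixed order, or there is an invertible linear map $L$ with the following property. For any laws $P_a$ with densities, the twin law that $\mathcal F$ assigns to their empirical laws converges weakly, almost surely, to the law of $(L^{-1}\Phi_{L_\#P_a}(\xi))_a$.*

We finish with learning. Let $n=2$, and suppose the group densities $\rho_a$ are supported in a common set of diameter $R$. Let $\hat\rho_a$ be density estimates on that set, and define $\hat T$ and $\hat d$ from them by (3). Each estimated mechanism is extended monotonically to the whole square, as in §B.5. Given a label $Y$ and a loss $\ell$, the counterfactual risk is
$$\mathcal R^{cf}(\theta)=\mathbb E\max_{a}\ell\big((a,T_{Aa}X),Y,\theta\big).$$
This is the leading term of the regularized DRO objectives in [1].

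**Theorem 4 (Finite Sample Guarantee).** *Let $\eta=\max_aH(\rho_a,\hat\rho_a)$, and let $V,V'$ be drawn from the population. For all $a,a'$,*
$$\big(\mathbb E|\hat d(V,V')-d(V,V')|^2\big)^{1/2}\le12\eta,\qquad \mathbb E_{P_a}|\hat T_{aa'}X-T_{aa'}X|\le66R\,\eta^{2/3}.$$
*Suppose also that $\ell$ takes values in $[0,M]$ and is $L_\ell$-Lipschitz in $x$. Let $\hat\theta$ minimize the empirical counterfactual risk, computed with $\hat T$ on $N$ fresh samples. With probability at least $1-\epsilon$,*
$$\mathcal R^{cf}(\hat\theta)-\inf_\theta\mathcal R^{cf}(\theta)\le132|\mathcal A|L_\ell R\,\eta^{2/3}+\frac{48\,\mathfrak C+M\sqrt{2\log(2/\epsilon)}}{\sqrt N},$$
*where $\mathfrak C$ is the Dudley integral of the sup-norm packing numbers of the loss class.*

**Remark 2.** Histograms achieve $\eta\to0$ for all such densities [26]. No comparable bound holds for ANM twins. Let $U$ be uniform on the square, $X_1=U_1+tA$ and $X_2=\cos(\pi X_1/\varepsilon)+U_2$. The group laws for $t=0$ and $t=\varepsilon$ are within Hellinger distance $\sqrt{2\varepsilon}$. Yet the mean distance between the corresponding twins tends to $4/\pi$ as $\varepsilon\to0$.

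### 4.1 Related Works

**Counterfactual Identifiability.** Nasr-Esfahany et al. [5] identify scalar monotone mechanisms and leave the multivariate analogue of monotonicity open. Later results assume a triangular structure [6–8] or a fixed reference law [9]. Braun et al. [10] show that the counterfactuals of [9] change with that law. To our knowledge, Theorem 2(b) gives the first non-triangular class that fits every density and is identifiable when the laws of the independent noises are unknown.

**Cyclic Models and Independent Components.** Identification of nonlinear simultaneous equations has relied on exogenous shifters [12] or interventions [11]. Hyvärinen and Pajunen [13] identify planar conformal mixtures, a class too small to fit every density.

**Fixed-Energy Harmonic Functions.** The closest mathematical work is that of Abrams and Kenyon [14]. For a constant density, our rank maps satisfy their nonlinear Cauchy–Riemann equations after a linear change of coordinates. They prove a mapping theorem for a class of planar regions, and our existence proof uses their discrete variational principle. We add arbitrary densities, the uniqueness and stability estimate (2), and the random sample limit. Our averaging argument is in the spirit of displacement convexity [18].

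**Tilings and Colorings.** Program (4) is a graph entropy. Its factorization of masses into widths and heights is the entropy splitting of Csiszár et al. [15]. Related floorplans appear in [16, 17], and we regard Proposition 1 as an adaptation of these ideas. The coloring in the proof of Theorem 2(a) has no three-colored triangle, a condition studied by Gallai [19]. The local analysis of random points follows the general approach of Deuschel and Zeitouni [20].

## 5 Discussion and Limitations

Additive noise is much more than a causally fair metric needs, and even acyclicity can be relaxed. Under Assumption 1, the limit is feedback within pairs.

Theorem 2(a) uses discrete features and discrete noise. It leaves open the classes that are required to handle only densities. Reciprocity depends on the units of the two features and, like a causal order in a class that fits everything, cannot be tested from the group laws alone. The sensitive attribute is assumed to have no parents. Finally, Theorem 4 controls the counterfactual risk and does not cover a positive DRO radius.

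## A Supplementary Theoretical Details

We use three standard facts.

- **(F1)** A bounded function on $\mathbb R^2$ that is nondecreasing along $\Lambda_i$ is differentiable almost everywhere [21] and has locally bounded variation. Its pointwise derivatives are the absolutely continuous parts of its distributional derivatives. A uniformly bounded sequence of such functions has an almost everywhere convergent subsequence [22], whose upper limit is again monotone.
- **(F2)** If $g:\mathbb R^k\to\mathbb R^k$ is differentiable at every point of a measurable set $E$, then $|g(E)|\le\int_E|\det Dg|$. If $g$ is also injective on $E$, it pushes $\mathbf 1_E|\det Dg|\,dx$ to Lebesgue measure on $g(E)$ [23, 263D].
- **(F3)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. A closed relation from a Polish space to a compact metric space, with nonempty sections, has a Borel selection [24].

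Direct expansion gives
$$\det Dg=g_1^+g_2^-+g_1^-g_2^+ . \tag{5}$$
Let $m\ge0$ be integrable. We call $g:\mathbb R^2\to[0,1]^2$ a *subsolution for $m$* if it satisfies (R1) and both products in (5) are at least $m/2$ almost everywhere. Under (R1), this is equivalent to
$$t\,g_1^\pm+t^{-1}g_2^\mp\ge\sqrt{2m}\quad\text{as distributions, for all }t>0. \tag{6}$$
Indeed, the singular parts of these derivatives are nonnegative, and $\inf_t(t\alpha+\beta/t)=2\sqrt{\alpha\beta}$.

**Lemma 1.** *Let $g:\mathbb R^2\to[0,1]^2$ satisfy (R1). Let $E$ be the set where $g$ is differentiable and all four numbers $g_i^\pm$ are positive.*

*(a) If $x\in E$ and $0\ne v\in\Lambda_i$, then $g_i(x-v)<g_i(x)<g_i(x+v)$.*

*(b) $g$ is injective on $E$, and $g_\#(\mathbf 1_E\det Dg\,dx)\le\mathrm{Unif}$.*

*(c) If $g$ is a subsolution for $m$, then $g_\#(m\,dx)\le\mathrm{Unif}$.*

*(d) $g$ is a rank map of a density $\rho$ if and only if it is a subsolution for $\rho$.*

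**Proof.** The derivative of $g_i$ at $x$ along $v$ is positive, so (R1) gives (a). The cones $\pm\Lambda_1,\pm\Lambda_2$ cover the plane, so (a) and (F2) give (b). For a subsolution, $m\le\mathbf 1_E\det Dg$ almost everywhere, which gives (c).

If $m=\rho$ has mass one, all these inequalities are equalities. Then (R3) holds, and both products equal $\rho/2$ almost everywhere on $E$, which gives (R2).

Conversely, let $g$ be a rank map. By (F2), the set where $\det Dg=0$ has a null image, so it is $P$-null by (R3). Then (R2) gives $P(E)=1$. The injective map $g|_E$ pushes both $\rho\,dx$ and $\det Dg\,dx$ to $\mathrm{Unif}$. Hence $\det Dg=\rho$ almost everywhere on $E$, and both products equal $\rho/2$ there. ∎

When the sets $\pm C_i$ partition $\mathbb R^n\setminus\{0\}$, we say that the vectors in $\pm C_i$ have *color* $i$.

**Lemma 2.** *In a block order, a sum of nonzero vectors of distinct colors lies in the same cone $\pm C_i$ as one of the summands.*

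**Proof.** Only the earliest block that occurs matters, and at most two summands belong to it. Two sectors of different colors in one block are adjacent, and their union is complementary to its negative. This union is therefore a half-plane with one boundary ray, which is a convex cone not containing zero. ∎

For intervals, we write $I\le I'$ when $\sup I\le\inf I'$.

**Lemma 3 (Reflection Bound).** *Let $Q$ be an axis-parallel square, and let $s$ be the reflection in its diagonal of slope one. Let $\zeta_1,\zeta_2,\dots$ be independent, with a common $s$-invariant density on $Q$. Fix $\varepsilon>0$ and an affine function $\ell$ that is nondecreasing along $\Lambda_i$. Define*
$$Z_k=\max\frac1k\sum_{j\le k}\log\big(\sqrt k\,|I_j|\big),$$
*where the maximum is over intervals $I_j\subseteq[\ell(\zeta_j)-\varepsilon,\ell(\zeta_j)+\varepsilon]$ such that $I_j\le I_l$ whenever $\zeta_l-\zeta_j\in\operatorname{int}\Lambda_i$. Then, almost surely,*
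$$\limsup_k Z_k\le\tfrac12\log|\Omega|,\qquad \Omega=\{(\ell(x),\ell(sx)):x\in Q\}+[-\varepsilon,\varepsilon]^2 .$$

**Proof.** Number the points by $r_j\in\{1,\dots,k\}$, compatibly with the cone order. The *reference intervals* $\ell(\zeta_j)+\frac\varepsilon k[r_j-1,r_j]$ are feasible, so $Z_k$ is bounded for each $k$.

*Mean.* Take optimal intervals $I_j$ for $(\zeta_j)$ and $I_j'$ for $(s\zeta_j)$. The reflection exchanges $\Lambda_1$ and $\Lambda_2$. Almost surely, each pair of points is therefore separated by one of the two interval systems. The rectangles $I_j\times I_j'\subseteq\Omega$ thus have disjoint interiors. By concavity of the logarithm,
$$Z_k(\zeta)+Z_k(s\zeta)\le\log\sum_j|I_j||I_j'|\le\log|\Omega| .$$
The two terms on the left have the same law, so $\mathbb EZ_k\le\frac12\log|\Omega|$.

*Concentration.* Replace one point by $\zeta'$ and keep the other optimal intervals. Give $\zeta'$ a one-point interval, placed at the maximum of $\ell(\zeta')-\varepsilon$ and the right endpoints of its predecessors. This system is feasible.

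Average its endpoints with those of the new reference system, using weights $1-1/k$ and $1/k$. The old lengths shrink by at most the factor $1-1/k$. The new length is at least $\varepsilon/k^2$, and the removed one was at most $2\varepsilon$. By symmetry, changing one point changes $kZ_k$ by at most $c_k=1+\log(2k^2)$. The bounded differences inequality [25] gives
$$\Pr(Z_k>\mathbb EZ_k+t)\le\exp(-2kt^2/c_k^2).$$
These probabilities are summable, and the Borel–Cantelli lemma finishes the proof. ∎

## B Proof Section

### B.1 Proof of Theorem 1

**Existence.** Use the coordinates $y=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$. In them,
$$g_1^+=\partial_yg_1,\quad g_1^-=\partial_zg_1,\quad g_2^+=\partial_yg_2,\quad g_2^-=-\partial_zg_2 .$$
Take finite square grids of mesh $h$ in these coordinates that exhaust the plane as $h\to0$. Direct the edges rightward and upward. Let $Q_e$ be the square of side $h$ centered at the midpoint of the edge $e$, and set
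$$m_e=\tfrac12(1-h)P(Q_e)+h/\#\{\text{edges}\}.$$
These weights are positive and sum to at most one.

Following [14], maximize $\sum_em_e\log\Delta_eu$ over vertex functions $u$ that have positive increments $\Delta_eu$, vanish at the lower left corner and equal one at the upper right corner. The maximum is attained. Stationarity says that $\theta_e=m_e/\Delta_eu$ is a flow, conserved at all other vertices. Its total value is $\sum_e\theta_e\Delta_eu=\sum_em_e\le1$.

For each face, let $w$ be the sum of $\theta_e$ over the horizontal edges above it in its column. Then $0\le w\le1$. Crossing a horizontal edge $e$ upward lowers $w$ by $\theta_e$. By conservation, crossing a vertical edge $e$ rightward raises $w$ by $\theta_e$.

Define $g^h=(u,w)$ on the plane by using the nearest vertex for $u$ and the nearest face for $w$. This map satisfies (R1). For each interior horizontal edge $e$, the jumps across $e$ and across its dual edge contribute to the measure $t\,\partial_yu-t^{-1}\partial_zw$ a mass
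$$h\,(t\Delta_eu+t^{-1}\theta_e)\ \ge\ 2h\sqrt{m_e}\ \ge\ \sqrt{1-h}\int_{Q_e}\sqrt{2\rho},$$
located in $Q_e$. The last step is the Cauchy–Schwarz inequality. Vertical edges give the same bound for $t\,\partial_zu+t^{-1}\partial_yw$.

By (F1), a subsequence of $g^h$ converges almost everywhere to a map $g$ satisfying (R1). Testing against nonnegative smooth functions of compact support gives (6) with $m=\rho$. By Lemma 1, $g$ is a rank map and is injective on a set of full probability.

**Stability.** By Lemma 1(d) and the inequality $(\alpha+\tilde\alpha)(\beta+\tilde\beta)\ge(\sqrt{\alpha\beta}+\sqrt{\tilde\alpha\tilde\beta})^2$, the average $\bar g=(g+\tilde g)/2$ is a subsolution for
$$m=\tfrac14(\sqrt\rho+\sqrt{\tilde\rho})^2 .$$
This function satisfies $\int m=1-H^2/4$ and $\frac14(\rho+\tilde\rho)\le m\le\frac12(\rho+\tilde\rho)$.

Let $\varphi(\xi)=|\xi-(\frac12,\frac12)|^2$ and $c=\mathbb E\varphi(\xi)$. On the square, $\varphi$ is at most $\frac12$ and is $\sqrt2$-Lipschitz. Lemma 1(c) gives
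$$\int\varphi(\bar g)\,m\ge c-H^2/8 .$$
Put $D^2=\int|g-\tilde g|^2m$. Using (R3) for both maps and $|\rho-\tilde\rho|=2\sqrt m\,|\sqrt\rho-\sqrt{\tilde\rho}|$, we get
$$\int\frac{\varphi(g)+\varphi(\tilde g)}2\,m\le c+\frac14\int\big(\varphi(g)-\varphi(\tilde g)\big)(\tilde\rho-\rho)\le c+\frac{DH}{\sqrt2}.$$
By the parallelogram identity, the left sides of the last two displays differ by $D^2/4$. Hence $D^2\le2\sqrt2\,DH+H^2/2$, so $D\le3H$. Since $\rho+\tilde\rho\le4m$, inequality (2) follows. ∎

### B.2 Proof of Proposition 1

A *packing* assigns to each atom $x$ an open box $\prod_iI_x^i$ in the unit cube, of volume at least $p_x$, such that $I_x^i\le I_{x'}^i$ whenever $x'-x\in C_i$. Every difference has a color, so the boxes are disjoint. They therefore have volume exactly $p_x$ and cover the cube up to a null set.

**Uniqueness of packings.** Average the endpoints of two packings. By the arithmetic–geometric mean inequality, the result is a packing. Its volumes equal $p_x$, so the two original packings have the same side lengths. For each of the three packings,
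$$\mathbb E|\xi|^2=\sum_xp_x\Big(|\text{center}_x|^2+\tfrac1{12}\sum_i|I_x^i|^2\Big).$$
Strict convexity then forces the centers to agree.

**Monotone mechanisms give packings.** Put $G=F\circ q_\nu$, and let $\xi,\xi'$ be independent. Move from $\xi$ to $\xi'$ one coordinate at a time. Almost surely, $G$ is defined at every step. By monotonicity and Lemma 2, $G(\xi')-G(\xi)\in C_i$ implies $\xi_i'>\xi_i$.

Let $I_x^i$ run from the essential infimum to the essential supremum of $\xi_i$ on $\{G=x\}$. These intervals form a packing, and $G=x$ almost everywhere on the box of $x$. So $G$ depends only on $P$.

**Existence.** For a singleton block, use the quantile function. For a pair, let $w$ solve (4) and put $h_x=p_x/w_x$. Optimality gives $\sum_xh_xw_x'\le1$ for every nonnegative $w'$ that satisfies the constraints.

A $K_2$-chain meets each $K_1$-chain at most once, so its indicator is such a $w'$. Hence $h$ sums to at most one on every $K_2$-chain. Let $I_x^1$ have length $w_x$ and start at the largest $w$-weight of a $K_1$-chain strictly below $x$. Define $I_x^2$ in the same way from $h$ and $K_2$. This is a packing.

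Let $\Phi_P=x$ on the rectangle of $x$. Two rectangles that meet a common horizontal line cannot have a difference of color $2$. Their difference thus has color $1$, with the sign given by their horizontal order. The same argument applies vertically, so $\Phi_P$ is monotone.

For several blocks, apply this construction to the conditional law of each block given the earlier ones. The resulting mechanism is monotone. ∎

### B.3 Proof of Theorem 2

**Part (a).** Define $C_i$ to be the set of all nonzero vectors $F(u')-F(u)$, where $F\in\mathcal F$, $u,u'\in D_F$, and $u'-u$ is a positive multiple of $e_i$. By Assumption 1, $C_i$ is a cone that contains $e_i$. It suffices to show that these are the cones of a block order.

*Step 1: the sets $\pm C_i$ are disjoint.* Fix $v\ne0$, and choose $G\in\mathcal F$ with $G_\#\nu_*=\frac12(\delta_0+\delta_v)$. Let $U\sim\nu_*$, and let $t_i$ be a median of $U_i$.

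Suppose $v\in C_i$, with witnesses $F,u,u'$. Form a model with the product noise $\frac12(\delta_u+\delta_{u'})$. Give one group the mechanism $F-F(u)$, and give the other groups a threshold mechanism that separates $u_i$ from $u_i'$.

A second model uses the noise $\nu_*$, the mechanism $G$ and the threshold $t_i$. It has the same observed laws. Identifiability gives
$$\{G(U)=v\}=\{U_i>t_i\}\quad\text{almost surely}.$$
In the same way, $v\in-C_i$ gives $\{G(U)=v\}=\{U_i\le t_i\}$. No two of these $2n$ events agree almost surely, so $v$ lies in at most one cone.

*Step 2: sums of cones.* For every finite $S\subset\mathbb R^n$, some $G\in\mathcal F$ maps a finite product grid onto $S$. To obtain it, fit the uniform law on $S$, draw many independent noises, and take the grid generated by their coordinates.

On such a grid, $G$ can change along axis $i$ only by a vector of color $i$. Taking $S=\{0,v\}$ shows that every nonzero $v$ has a color. Now take $S=\{x,y,z\}$.

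Suppose first that $x-y$ and $z-x$ lie in $C_i$. The set $\{G=x\}$ is invariant along every other axis, so it is a union of slices $u_i=t$. Fix one of them. The value $y$ occurs only below this slice, and $z$ only above it. Hence $G$ is constant on every slice, and $z-y\in C_i$. This proves that $C_i$ is convex.

Suppose next that the pairs $yz$, $xz$, $xy$ have three distinct colors, say $1,2,3$. Then $G$ depends only on $u_1,u_2,u_3$. Every slice $u_3=t$ has the same set $Z=\{G=z\}$.

Within a slice, $\{G=x\}$ is a union of lines in direction $1$, and $\{G=y\}$ is a union of lines in direction $2$. Such lines intersect, so at most one of these two sets is nonempty. A slice containing $x$ shows that $Z$ is a union of lines in direction $1$. A slice containing $y$ shows the same for direction $2$. So $Z$ is empty or is the whole slice, and either case contradicts surjectivity.

Now let $v\in K$ and $w\in K'$, where $K,K'$ are signed cones of different colors. We have just shown that $v+w$ has one of these two colors. It cannot lie in $-K$, because convexity would put $w=(v+w)-v$ in $-K$. Likewise it cannot lie in $-K'$. Therefore
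$$K+K'\subseteq K\cup K'. \tag{7}$$

*Step 3: at most two colors come first.* For $\sigma\in\{\pm1\}^n$, let $\Pi_\sigma=\bigcup_i\sigma_iC_i$. By Step 2, this is a convex cone that contains exactly one of $\pm v$ for every $v\neq0$.

Fix a coordinate subspace $W=\mathbb R^J$ with $J\neq\emptyset$. By separation, there is a nonzero linear form $\ell_\sigma$ on $W$ that is nonnegative on $\Pi_\sigma\cap W$. Then $\ell_\sigma(v)>0$ implies $v\in\Pi_\sigma$. So, for $v\in W$ outside all the hyperplanes $\ker\ell_\sigma$,
$$v\in\pm C_i\quad\Longrightarrow\quad\operatorname{sign}\ell_\sigma(v)=\pm\sigma_i\ \text{ for every }\sigma. \tag{8}$$

Let $B$ be the set of colors of such vectors. By (8), the hyperplanes cut $W$ into exactly $2|B|$ chambers. Also by (8), $\ell_\sigma$ and $\ell_\tau$ are proportional exactly when $\tau|_B=\pm\sigma|_B$. There are therefore $2^{|B|-1}$ distinct hyperplanes.

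Any $k$ distinct hyperplanes through the origin create at least $2k$ chambers. For $k\ge2$, this follows by restricting to a generic plane. Hence
$$2^{|B|}\le2|B|,\qquad\text{so}\qquad|B|\le2 .$$

*Step 4: the blocks.* There are $|B|$ hyperplanes, so their intersection $W'$ has codimension $|B|$ in $W$. If $v\in W\setminus W'$, then $\ell_\sigma(v)>0$ for some $\sigma$. Thus $v\in\Pi_\tau$ for every $\tau$ that agrees with $\sigma$ on $B$. This forces the color of $v$ to lie in $B$.

Since $e_k$ has color $k$, it follows that $e_k\in W'$ for all $k\in J\setminus B$. Comparing dimensions gives $B\subseteq J$ and $W'=\mathbb R^{J\setminus B}$.

Start with $J=\{1,\dots,n\}$ and repeat with $J\setminus B$. This produces an ordered partition in which the color of a vector belongs to its first nonzero block. By (7), adding a vector supported on later blocks does not change its cone. So the $C_i$ are the cones of the block order with sectors $K_i=C_i\cap\mathbb R^B$. Each sector contains the projection of a chamber, and so has nonempty interior. This proves (a).

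**Part (b).** Call a mechanism $F$ *block-reciprocal* if it has a Borel left inverse $g:\mathbb R^n\to\mathbb R^n$ with the following properties for every $k$.

- The component $g_{B_k}$ depends only on the blocks up to $B_k$.
- As a function of $x_{B_k}$, it is nondecreasing for a singleton and satisfies (R1) for a pair.
- At every point $F(u)$, it is differentiable in $x_{B_k}$. The derivative is positive for a singleton, and satisfies $g_1^+g_2^-=g_1^-g_2^+>0$ for a pair.

As in Lemma 1(a),
$$F(u')-F(u)\in C_i\quad\Longrightarrow\quad u_i'>u_i. \tag{9}$$
Hence $F$ is monotone. Let $\mathcal F$ consist of these mechanisms and all monotone mechanisms with finite range. By Proposition 1, this class satisfies Assumption 1 with $\nu_*=\mathrm{Unif}$.

*The class fits every density.* The maps into $[0,1]^2$ that satisfy (R1) form a compact subset of $L^1_{\rm loc}$. By (6), being a rank map of $\rho$ is a closed relation, with $\rho$ ranging over densities in $L^1$. By (F3), we may choose the rank map as a Borel function of $\rho$. The upper limit of its averages over discs of radius $1/j$ is a jointly Borel version that satisfies (R1).

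Given a density on $\mathbb R^n$, apply this choice to the conditional density of each pair given the earlier blocks. Use conditional distribution functions for singletons. The resulting map $g$ pushes the density to $\mathrm{Unif}$. On a Borel set of full probability, it has the required derivatives and is therefore injective. Its inverse on that set is block-reciprocal.

*The class is identifiable.* It suffices to show that $F\circ q_\nu$ is determined almost everywhere by $P=F_\#\nu$, since the twin law is the law of $(F_a(q_\nu(\xi)))_a$. For finitely supported $P$, this is Proposition 1.

Otherwise $F$ is block-reciprocal and $\nu$ is absolutely continuous. Let $\psi$ be the coordinatewise distribution function of $\nu$. Put $U=q_\nu(\xi)$, $X=F(U)$ and $G=\psi\circ g$, so that $G(X)=\xi$.

By (9), the blocks of $X$ before $B_k$ and the corresponding blocks of $\xi$ determine each other. So $\xi_{B_k}$ is uniform conditionally on the earlier blocks of $X$.

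Almost surely, $\psi$ is differentiable at $U$. Then $G_{B_k}$ is differentiable in $x_{B_k}$ at $X$. By (F2), the conditional law of $X_{B_k}$ has a density. For a pair, composing with $\psi$ multiplies both sides of (R2) by the same number.

Thus $G_{B_k}$ is the rank map of the conditional law, or its distribution function for a singleton. By Theorem 1, $P$ determines $G$ almost surely. Since $G$ is injective on a set of full probability, $P$ determines $F\circ q_\nu=G^{-1}$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

Let $I_j^1\times I_j^2$ be the rectangle of the sample point $X_j$ in the packing of $P_N$. Its area is $1/N$.

*Step 1: an almost sure event.* For each axis-parallel square $Q$ with rational corners and diagonal reflection $s$, put
$$\rho_Q=\mathbf 1_Q\min(\rho,\rho\circ s),\qquad m_Q=\int\rho_Q .$$
Using auxiliary randomness, retain $X_j$ with probability $\rho_Q(X_j)/\rho(X_j)$. If $m_Q>0$, the retained points are independent with a common $s$-invariant density. The number $k$ retained among the first $N$ satisfies $k/N\to m_Q$ almost surely.

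We work on the almost sure event where this holds for every $Q$, where $P_N\to P$ weakly, and where the conclusion of Lemma 3 holds for every such $Q$, both values of $i$, and all rational $\ell$ and $\varepsilon$.

*Step 2: a limit map.* Define
$$g_i^N(x)=\max\{\sup I_j^i:\ x-X_j\in\operatorname{int}\Lambda_i\},$$
with the empty maximum equal to zero. The map $g^N$ satisfies (R1). Moreover,
$$I_j^i\subseteq[g_i^N(x^-),\,g_i^N(x^+)]\quad\text{if } X_j-x^-\text{ and }x^+-X_j\text{ lie in }\operatorname{int}\Lambda_i . \tag{10}$$
By (F1), every subsequence has a further subsequence along which $g^N$ converges almost everywhere to a map $g$ satisfying (R1). Fix one.

*Step 3: the limit is the rank map.* Let $x_0$ be a Lebesgue point of $\rho$ at which $\rho>0$ and $g$ is differentiable. Fix $\varepsilon\in(0,1)$. Implied constants below depend only on $Dg(x_0)$.

Take a rational square $Q\ni x_0$ of small side $r$. Then $m_Q=(\rho(x_0)+o(1))r^2$. By differentiability, there are rational affine functions $\ell_i$, nondecreasing along $\Lambda_i$, such that
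$$|\nabla\ell_i-\nabla g_i(x_0)|\le\varepsilon,\qquad|\ell_i-g_i|\le\varepsilon r\ \text{ on the concentric square of side }3r.$$

By compactness, finitely many points at which $g^N$ converges suffice to bracket every point of $Q$ as in (10), within distance $\varepsilon r$. So for large $N$, each $X_j\in Q$ has its interval $I_j^i$ within $O(\varepsilon r)$ of $\ell_i(X_j)$.

Apply Lemma 3 to $\ell_i$ with a rational tolerance of this size. The map $x\mapsto(\ell_i(x),\ell_i(sx))$ has absolute determinant $|(\partial_1\ell_i)^2-(\partial_2\ell_i)^2|$. The set in that lemma therefore has area
$$|\Omega_i|=r^2\big(2g_i^+(x_0)g_i^-(x_0)+O(\varepsilon)\big).$$
Summing over the retained points, we obtain
$$\log\frac kN=\sum_{i=1}^2\frac1k\sum_j\log\big(\sqrt k\,|I_j^i|\big)\le\tfrac12\log|\Omega_1|+\tfrac12\log|\Omega_2|+o(1).$$
Let $N\to\infty$, then $r\to0$, then $\varepsilon\to0$. This gives, $P$-almost everywhere,
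$$\rho\le2\sqrt{g_1^+g_1^-g_2^+g_2^-}\le g_1^+g_2^-+g_1^-g_2^+=\det Dg . \tag{11}$$

In particular, all four derivatives are positive $P$-almost everywhere. Lemma 1(b) then gives $\int_{\{\rho>0\}}\det Dg\le1$, so both inequalities in (11) are equalities. Hence $g_1^+g_2^-=g_1^-g_2^+=\rho/2$ there. By Lemma 1(d), $g$ is the rank map of $\rho$.

*Step 4: convergence.* The laws of $(\Phi_{P_N}(\xi),\xi)$ are tight. By (10), sample points near a continuity point $x$ of $g$ eventually have their rectangles near $g(x)$. Every limit law thus has first marginal $P$ and is concentrated on the graph of $g$.

By Theorem 1, this limit is the law of $(\Phi_P(\xi),\xi)$, whatever the subsequence. So the whole sequence converges. Approximating $\Phi_P$ in measure by continuous maps gives $\Phi_{P_N}\to\Phi_P$ in measure. ∎

**Proof of Corollary 1.** Apply Theorem 2(a). Two singleton blocks give the triangular case. For a pair, choose $L$ to map the interiors of its sectors onto $\operatorname{int}\Lambda_1$ and $\operatorname{int}\Lambda_2$. Almost surely, no two sample points differ by a vector on a sector boundary. Proposition 1 and Theorem 3 then give the claim. ∎

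### B.5 Proof of Theorem 4

**Metric.** By (2), $\mathbb E_{P_a}|g_a-\hat g_a|^2\le36\eta^2$. The triangle inequality gives the first bound.

**Extension.** Use the coordinates $y,z$ of §B.1. By Lemma 1(a), $y\circ\Phi_P$ is nondecreasing in both ranks. Likewise, $z\circ\Phi_P$ is nondecreasing in the first rank and nonincreasing in the second. Extend each of them to the closed square by taking suprema over predecessors in the corresponding order, with the infimum of its range as the default value. Each extension is monotone and takes values in an interval of length $R$.

**Twins.** We may assume $0<\eta\le1$. Let $S$ be a sublevel set of one of these extensions, and suppose that $\mathbb E|\hat\xi-\xi|^2\le36\eta^2$. After a reflection, $S$ is a lower set, which we extend downward to the plane.

Suppose $|\hat\xi-\xi|\le r$ and exactly one of the two points lies in $S$. Then $\xi-(r,r)\in S$ and $\xi+(r,r)\notin S$. On each diagonal line, such points $\xi$ form an interval of length at most $2\sqrt2\,r$. They therefore occupy area at most $4r$ in the square. Taking $r=3\eta^{2/3}$ gives
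$$\Pr\big(\mathbf 1_S(\xi)\ne\mathbf 1_S(\hat\xi)\big)\le4r+36\eta^2/r^2=16\eta^{2/3}.$$
Let $\Phi$ and $\hat\Phi$ be the true and estimated mechanisms of group $a'$, and let $\|\cdot\|_1$ be the $\ell_1$ norm in the coordinates $y,z$. Integrating over the levels of both coordinates yields
$$\mathbb E\|\hat\Phi(\hat\xi)-\hat\Phi(\xi)\|_1\le32R\,\eta^{2/3}. \tag{12}$$

First take $X\sim P_{a'}$, $\xi=g_{a'}(X)$ and $\hat\xi=\hat g_{a'}(X)$. The identity $\hat\Phi(\hat\xi)=X$ holds almost surely under $\hat\rho_{a'}$. Total variation is at most Hellinger distance, so it holds under $P_{a'}$ with probability at least $1-\eta$. Since $X=\Phi(\xi)$, inequality (12) gives
$$\mathbb E\|\hat\Phi(\xi)-\Phi(\xi)\|_1\le34R\,\eta^{2/3}.$$
Next apply (12) with $X\sim P_a$, $\xi=g_a(X)$ and $\hat\xi=\hat g_a(X)$. Adding the two estimates gives the bound $66R\eta^{2/3}$.

**Risk.** Replacing $T$ by $\hat T$ changes $\mathcal R^{cf}$ by at most $66|\mathcal A|L_\ell R\,\eta^{2/3}$, uniformly in $\theta$. Composing with $\hat T$ and maximizing over $a$ do not increase sup-norm distances between losses.

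Condition on $\hat T$. Symmetrization, Dudley's bound and the bounded differences inequality [25] show that, with probability at least $1-\epsilon$, the empirical risk is uniformly within
$$24\,\mathfrak C/\sqrt N+M\sqrt{\log(2/\epsilon)/(2N)}$$
of its mean. The excess risk of $\hat\theta$ is at most twice the sum of these two errors. ∎
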